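# The asymptotic minimax sup-norm risk for powers of a density

Claude

*Autonomous unpublished manuscript*

The exact sup-norm constant for Hölder densities on the unit interval involves the largest value of a density in the class. We study how far this number can be replaced by the local value of the density $f$, through the exact asymptotics of the minimax risk for $f^a$, $0<a\le1$. The localized Gaussian constant is correct above a critical exponent, which always exceeds $1/2$. Below it there are two other regimes. For smoothness $\beta\le1$ and Hölder constant $L>\beta+1$, the constant comes from the Chernoff information of Poisson processes, and it cannot be attained in the corresponding white noise model. For $\beta>1$ and any $L$, the rate is $(n\log n)^{-a/2}$, and the limit of the risk is given by a two-dimensional Gaussian problem attached to the endpoints.

*Keywords:* Chernoff information; density estimation; exact constant; small densities; uniform norm risk; white noise

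## 1. Introduction and main results

Korostelev and Nussbaum (1999) found the exact asymptotics of the minimax sup-norm risk for Hölder densities, following Korostelev (1993) for Gaussian regression and Donoho (1994) for white noise. Their constant is the Gaussian one, with the largest value of a density in the class acting as the noise variance. It is valid for every smoothness index, even though the densities may vanish. We ask how far this largest value can be replaced by the value of the density at each point, and what takes the place of the Gaussian constant when it cannot.

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$. For $\beta>0$, let $m$ be the integer with $m<\beta\le m+1$, and put
$$[g]=\sup_{x\ne y}\frac{|g^{(m)}(x)-g^{(m)}(y)|}{|x-y|^{\beta-m}}.$$
The parameter set $\Sigma=\Sigma(\beta,L)$, $L>0$, consists of all probability densities on $[0,1]$ with $[f]\le L$. A loss function is a continuous nondecreasing $w$ on $[0,\infty)$ of at most polynomial growth, with $w(0)=0$. For $0<a\le1$ and a norming $\phi_n$, define
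$$r_n(a,\phi_n)=\inf_{T}\sup_{f\in\Sigma}\mathrm E_f\,w\big(\phi_n^{-1}\|T-f^a\|_\infty\big),$$
where $T$ runs over all estimators. Write
$$\delta_n=\frac{\log n}{n},\qquad \psi_n=\delta_n^{\beta/(2\beta+1)},\qquad a_0=\frac{\beta+1}{2\beta+1},\qquad B_*=\max_{f\in\Sigma}\|f\|_\infty .$$
Let $A_\beta$ be the maximum of $g(0)$ over functions on $\mathbb R$ with $[g]\le1$ and $\|g\|_2\le1$. The theorem of Korostelev and Nussbaum reads
$$r_n(1,\psi_n)\to w(C_0B_*^{1-a_0}),\qquad C_0=A_\beta\Big(\frac{2L^{1/\beta}}{2\beta+1}\Big)^{\beta/(2\beta+1)}.\tag{1}$$

The variance of a kernel estimator at $x$ is roughly proportional to $f(x)$, so one may hope for an error $C_0f(x)^{1-a_0}\psi_n$ at every $x$. Linearization then predicts the constant $aC_0B_*^{a-a_0}$ for $f^a$ whenever $a\ge a_0$. At $a=a_0$ the number $B_*$ would drop out. The true critical exponent turns out to be
$$a_*=\frac{\max(\beta+1,\,2\beta)}{2\beta+1}.$$
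Put $\rho_n=\psi_n^{1/a_*}$. This is $\delta_n^{\beta/(\beta+1)}$ for $\beta\le1$ and $\delta_n^{1/2}$ for $\beta>1$. The limits below $a_*$ involve two extremal problems.

First let $\beta\le1$. For $0\le s<t$, put
$$p(y)=t-L|y|^\beta,\qquad q(y)=s+L|y|^\beta,\qquad |y|\le h=h(s,t)=\Big(\frac{t-s}{2L}\Big)^{1/\beta},\tag{2}$$
$$H_\lambda(s,t)=\int_{-h}^{h}\{\lambda p+(1-\lambda)q-p^\lambda q^{1-\lambda}\},\qquad H=\max_{0\le\lambda\le1}H_\lambda .$$
Thus $H$ is the Chernoff information between Poisson processes with intensities $p$ and $q$. Both $H_\lambda$ and $H$ are homogeneous in $(s,t)$ of degree $(\beta+1)/\beta$. Define
$$D=\sup\Big\{\frac{t^a-s^a}{2}:\ 0\le s<t,\ H(s,t)\le\frac1{\beta+1}\Big\}.\tag{3}$$

Now let $\beta>1$. For $v\in[0,\infty)^2$, consider observations
$$Y_j=\theta_j+v_j^{1/2}\xi_j,\qquad \theta_j\ge0,\quad j=0,1,\tag{4}$$
with independent standard normal $\xi_j$. Put
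$$R(v)=\inf_\tau\sup_\theta \mathrm E\,w\big(\max_j|\tau_j-\theta_j^a|\big),$$
where $\tau$ runs over randomized rules based on $Y$ with values in $[0,\infty)^2$. For an endpoint $j\in\{0,1\}$, let $v_j(f)=|f'(j)|$ if $f(j)=0$, and $v_j(f)=0$ otherwise. Define
$$R_*=\sup_{f\in\Sigma}R(v(f)),\qquad \sigma_n=\Big(\frac{2\beta}{(\beta-1)\,n\log n}\Big)^{1/2}.$$

**Theorem 1.** *Let $\beta>0$, $L>0$, $0<a\le1$, and let $w$ be a loss function.*

(i) *If $a>a_*$, or if $\beta>1$ and $a=a_*$, then $r_n(a,\psi_n)\to w(aC_0B_*^{a-a_0})$.*

(ii) *If $\beta\le1$, $L>\beta+1$ and $a\le a_*$, then $0<D<\infty$ and $r_n(a,\rho_n^a)\to w(D)$.*

(iii) *If $\beta>1$ and $a<a_*$, then $r_n(a,\sigma_n^a)\to R_*$. This limit is finite, and it is positive unless $w\equiv0$.*

In (ii) with $a=a_0$ the rate is still $\psi_n$, but the constant jumps. Lemma A.2 shows that $D$ exceeds the predicted value $a_0C_0$ by a factor greater than $\{(2\beta+1)/(\beta+1)\}^{\beta/(2\beta+1)}$. The condition $L>\beta+1$ says that $\Sigma$ contains a density vanishing on an interval. For $L<\beta+1$ the class is bounded away from zero, and the rate is $\psi_n$ for every $a$. We do not determine the exact asymptotics when $\beta\le1$, $L\le\beta+1$ and $a\le a_0$.

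In (iii) the order of the risk does not improve with $\beta$. Moreover, no constant $C$ gives the limit $w(C)$ for all $w$, as the choice $w(u)=(u-C)_+$ shows. For an example, take $\beta=2$ and $L<12$. No member of $\Sigma$ vanishes at both endpoints (see the proof of Lemma A.4), and the steepest zero is that of $(2+L/3)x-Lx^2/2$. Hence $R_*=R(2+L/3,0)$.

The exponent $a=1/2$ is always subcritical. It is of special interest because the Gaussian counterpart of density estimation is
$$\mathrm dY(x)=2f(x)^{1/2}\,\mathrm dx+n^{-1/2}\,\mathrm dW(x),\qquad 0\le x\le1.\tag{5}$$
The two experiments are asymptotically equivalent for $\beta>1/2$ and densities bounded away from zero (Nussbaum 1996). Let $Q_f$ be the law of (5), and define $D'$ by (3) with $H_{1/2}$ in place of $H$.

**Theorem 2.** *Let $\beta\le1$, $L>\beta+1$ and $0<a\le a_*$. Then $D<D'<\infty$, and for every $u<D'$,*
$$\inf_T\sup_{f\in\Sigma}Q_f\big(\|T-f^a\|_\infty>u\rho_n^a\big)\to1 .$$

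So for $D<u<D'$, a band of half-width $u\rho_n^a$ can have uniform coverage tending to one in the density model, while in white noise its worst coverage must tend to zero. Ray and Schmidt-Hieber (2019) proved nonequivalence for small densities by a testing problem in which white noise is the more informative experiment, and pointed out that minimax rates nevertheless agree. Theorem 2 shows that exact constants need not agree, and here the sample is the more informative experiment.

The closest earlier results concern orders of magnitude. Patschkowski and Rohde (2016) found, for $\beta\le2$ and up to logarithms, the pointwise rate $(f(x)/n)^{\beta/(2\beta+1)}+n^{-\beta/(\beta+1)}$. Ray and Schmidt-Hieber (2016) proved a uniform version in (5) under a flatness condition, which for $\beta\le1$ yields an upper bound of order $\rho_n^a$ in that model. They also gave a lower bound of order $(n\log n)^{-1/2}$ at a linear zero, a rate known in location families from Woodroofe (1972). Exact weighted limits are known for the stochastic part of kernel estimators (Giné *et al.* 2004) and for random design regression (Gaïffas 2007). To our knowledge, the limits in (ii) and (iii), the order of the upper bound in (iii), and Theorem 2 are new.

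Sections 2 and 3 contain the upper and lower bounds. Our preliminary estimator uses the multiscale idea of Nemirovski (1985). The construction of estimators from tests between least favourable pairs follows Donoho and Liu (1991); see also Goldenshluger *et al.* (2015).

## 2. Upper asymptotic bound

Below, $c$ denotes positive constants depending only on $\beta,L,a,w$. Assertions are meant for large $n$. The $O$ and $o$ terms are uniform in $f\in\Sigma$, but may depend on small auxiliary numbers $\epsilon,\eta$. Estimators of $f^a$ are truncated to $[0,B_*^a]$, which does not increase their error. Fix $k$ so large that the loss is then $o(n^k)$.

We allow randomized estimators, and this does not affect the limits. Indeed, averaging $f$ over $2^n$ equal bins changes the law of $X_1$ by an exponentially small amount in total variation. The position of $X_1$ within its bin is then uniform. It can be split into two independent uniform variables, one to take its place and one for randomization.

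For $y,t\ge0$ and $0<a\le a'\le1$ we have
$$|y^a-t^a|\le|y^{a'}-t^{a'}|^{a/a'}.\tag{6}$$
Also $|y^a-t^a|\le t^{a-1}|y-t|$ for $t>0$. Passing through an intermediate point, we obtain
$$|y-t|\le e_1+e_2\quad\Longrightarrow\quad|y^a-t^a|\le t^{a-1}e_1+e_2^a,\tag{7}$$
where the first term is omitted if $e_1=0$.

If $\beta>1$, put $b=\min(\beta,2)$ and $d_n=n^{-1/2}\exp(\sqrt{\log n})$. Lemma A.1 gives
$$|f(x+y)-f(x)-f'(x)y|\le c|y|^b.\tag{8}$$
Since $f\ge0$, it follows that
$$f(x+y)\le2f(x)+c|y|^b\qquad\text{whenever }x\pm y\in[0,1].\tag{9}$$

Let $\mu_n$ be the empirical measure, and put $\Delta(g)=\sup_J|\mu_n(J)^{1/2}-(\int_Jg)^{1/2}|$, where $J$ runs over subintervals of $[0,1]$. Let $\tilde f$ be the first member of a fixed countable dense subset of $\Sigma$ with $\Delta(\tilde f)\le\inf_\Sigma\Delta+\delta_n^{1/2}$.

**Lemma 1.** *There is an event $\Omega_n$ of probability at least $1-n^{-k}$ on which the following hold for all $x$, with $t=f(x)$.*

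(a) *$|\tilde f(x)-t|\le c(t^{1-a_0}\psi_n+\rho_n)$. In particular $\|\tilde f-f\|_\infty\le c\psi_n$. If $\beta>1$, also $\|\tilde f'-f'\|_\infty\le c\psi_n^{1-1/\beta}$.*

(b) *If $a\ge a_0$, then $|\tilde f(x)^a-t^a|\le c(t^{a-a_0}\psi_n+\rho_n^a)$.*

(c) *Let $\beta>1$ and $a_0\le a<1$. If $t\ge d_n/4$ or $d_n\le x\le1-d_n$, then $\rho_n^a$ in* (b) *can be replaced by $o(\sigma_n^a)$.*

***Proof.*** Apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are quantiles of $f$ of orders $i/n$. Every interval lies between two of these, possibly empty, whose probabilities differ by at most $2/n$. Hence $\Omega_n=\{\Delta(f)\le c\delta_n^{1/2}\}$ has the required probability for a suitable $c$. On this event
$$\Big|\int_J(\tilde f-f)\Big|\le c\Big\{\Big(\delta_n\int_Jf\Big)^{1/2}+\delta_n\Big\}\qquad\text{for all }J.$$
By Lemma A.1, for every subinterval $I\ni x$ of length $h$,
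$$|\tilde f(x)-t|\le c\big\{h^\beta+(\delta_nh^{-1}\max_If)^{1/2}+\delta_n/h\big\}.\tag{10}$$

With $\gamma=\min(\beta,1)$ we have $\max_If\le t+ch^\gamma$ and $\rho_n=\delta_n^{\gamma/(\gamma+1)}$. The choice $h=\max\{(t\delta_n)^{1/(2\beta+1)},\delta_n^{1/(\gamma+1)}\}$ gives the first bound in (a). The derivative bound follows from Lemma A.1 with $h=\psi_n^{1/\beta}$. Part (b) follows from (7).

For (c), note that $d_n^{a-1}\rho_n=o(\sigma_n^a)$. If $t\ge d_n/4$, use (a) and (7) with $e_2=0$. Otherwise take $I=[x-d_n,x+d_n]$ and put $u_n=\delta_n/d_n$, so that $d_n^b\le u_n\le d_n$. By (9) and (10), $|\tilde f(x)-t|\le c\{(tu_n)^{1/2}+u_n\}$. Since $a>1/2$, (7) gives
$$|\tilde f(x)^a-t^a|\le c\,d_n^{a-1/2}u_n^{1/2}=c\,d_n^{a-1}\rho_n.\qquad\square$$

Fix a bounded kernel $K_0$ supported on $[0,1]$, with integral one and with vanishing moments of orders $1,\dots,m$. The next lemma localizes the upper bound of Korostelev and Nussbaum (1999) and uses their kernel.

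**Lemma 2.** *For every $\epsilon>0$ there is an estimator $\hat f$ such that $\|\hat f-f\|_\infty\le c\psi_n$ on $\Omega_n$ and, with probability $1-o(1)$,*
$$|\hat f(x)-f(x)|\le(C_0f(x)^{1-a_0}+\epsilon)\psi_n\qquad\text{for all }x.$$

***Proof.*** By Section 2 of that paper, which rests on Donoho (1994) and Leonov (1997), there is a bounded kernel $K$ of compact support with
$$\sup_{[g]\le1}\Big|\int Kg-g(0)\Big|=1-\kappa,\qquad\kappa=A_\beta^{-(2\beta+1)/(2\beta)}\|K\|_2,$$
the supremum being over functions on $\mathbb R$. Each $f\in\Sigma$ extends to $\mathbb R$ with $[f]\le L$, by constant continuation of $f^{(m)}$.

Take a grid of mesh $\eta\psi_n^{1/\beta}$. For fixed $B>0$, define $h$ by $Lh^\beta=C_0B^{1-a_0}\psi_n$. Consider a grid point $x$ with $f(x)\le B$ at which the kernel window of bandwidth $h$ lies in $[0,1]$. The kernel estimate has bias at most $(1-\kappa)Lh^\beta$ and variance at most $(B+o(1))\|K\|_2^2/(nh)$. Moreover
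$$(\kappa Lh^\beta)^2=\frac{2\log n}{2\beta+1}\cdot\frac{B\|K\|_2^2}{nh}.$$
By Bernstein's inequality, its error exceeds $(1+\eta)Lh^\beta$ with probability at most $2n^{-(1+\eta)/(2\beta+1)}$. The sum of these probabilities over the grid is $o(1)$.

At the $O(1)$ grid points where the window does not fit, use $K_0$, directed inwards, with bandwidth $n^{-1/(2\beta+1)}$. Its mean square error is $o(\psi_n^2)$.

At each grid point, select as $B$ the least multiple of $\eta$ exceeding $\tilde f(x)+\eta$. Only finitely many values can occur, and $f(x)\le B\le f(x)+3\eta$ on $\Omega_n$. Extend the resulting $\hat f$ by keeping $\hat f-\tilde f$ constant on grid cells. On $\Omega_n$, the oscillation of $\tilde f-f$ on a cell is at most $c\eta^{\min(\beta,1)}\psi_n$, by the Hölder condition or Lemma 1(a). Finally, project $\hat f(x)$ on the interval $\tilde f(x)\pm c\psi_n$ given by Lemma 1(a), and take $\eta$ small. $\square$

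For $\beta\le1$, $x\in[0,1]$ and $0\le s<t$, define, in the notation of (2),
$$S=\sum_{i:|X_i-x|\le h}\log\frac pq(X_i-x)-n\int_{-h}^h(p-q).$$

**Lemma 3.** *Suppose $[x-h,x+h]\subset[0,1]$. If $f(x)\le s$, then $P_f(S\ge0)\le e^{-nH(s,t)}$. If $f(x)\ge t$, then $P_f(S<0)\le e^{-nH(s,t)}$. If only one half of the window lies in $[0,1]$ and $S$ is computed from that half, the same bounds hold with $H/2$.*

***Proof.*** For measurable $\zeta\ge0$ we have $\mathrm E_f\prod_i\zeta(X_i)\le\exp\{n\int(\zeta-1)f\}$. If $f(x)\le s$, then $f(x+y)\le q(y)\le p(y)$ on the window. Therefore
$$\mathrm E_fe^{\lambda S}\le\exp\Big\{n\int\big((p/q)^\lambda-1\big)q-n\lambda\int(p-q)\Big\}=e^{-nH_\lambda}.$$
If $f(x)\ge t$, then $f(x+y)\ge p(y)$, and likewise $\mathrm E_fe^{-(1-\lambda)S}\le e^{-nH_\lambda}$. Apply Markov's inequality. The last assertion follows since $p$ and $q$ are even. $\square$

For $\beta>1$ the endpoints need a sharper estimator. We average the one-sided kernel over a wide range of bandwidths. Put $l_n=n^{-1/(2\beta)}$ and $\Lambda=\log(l_n/d_n)$, so that $n\sigma_n^2\Lambda\to1$. For $j=0,1$, define
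$$G(x)=\frac1\Lambda\int_{d_n}^{l_n}K_0(x/h)\frac{\mathrm dh}{h^2},\qquad V_j=\frac1{n\sigma_n}\sum_iG(|X_i-j|),\qquad\theta_j=\frac{f(j)}{\sigma_n}.$$

**Lemma 4.** *Consider the endpoints $j$ with $f(j)\le3d_n$. The variables $V_j-\theta_j$ have bounded moments of every order. Their joint law is within $o(1)$, in the Prokhorov metric, of that of independent $N(0,|f'(j)|)$ variables.*

***Proof.*** Take $j=0$. The bias of $V_0$ is $O(l_n^\beta/(\Lambda\sigma_n))=o(1)$. We have
$$G(x)=\frac1{\Lambda x}\int_{x/l_n}^{x/d_n}K_0 .$$
Hence $|G(x)|\le c/(\Lambda\max(x,d_n))$, $G$ vanishes beyond $l_n$, and $\Lambda xG(x)=1+O(x/l_n)$ on $[d_n,l_n]$. Together with (8), this gives
$$\Lambda^2\int G^2f=f'(0)\Lambda+O(1).$$
Also $\int Gf=O(d_n)$, so $\operatorname{var}V_0=f'(0)+o(1)$. Applying (8) with $x=0$ and $y=d_n^{1/b}$ shows that
$$f'(0)\ge-c\,d_n^{1-1/b}.\tag{11}$$
The variance is therefore $|f'(0)|+o(1)$.

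If both endpoints qualify, the two weight functions have disjoint supports, so the covariance is $O(\Lambda d_n^2)$. Each summand of $V_j$ is bounded by $c/(n\sigma_n\Lambda d_n)=o(1)$. The central limit theorem and Bernstein's inequality complete the proof. $\square$

Let $U$ be uniform on $[1,2]$ and independent of the sample. Call the endpoint $j$ *low* if $\tilde f(j)\le Ud_n$. Given statistics $\tau_0,\tau_1\ge0$, put
$$T_\tau(x)=\big(\sigma_n\tau_j^{1/a}+\tilde f(x)-\tilde f(j)\big)_+^a$$
if $x$ is within $d_n$ of a low endpoint $j$. Elsewhere put $T_\tau(x)=\tilde f(x)^a$.

**Lemma 5.** *Let $\beta>1$. On $\Omega_n$, every low endpoint satisfies $f(j)\le3d_n$. If $a<a_*$, then on $\Omega_n$, for all $x$,*
$$|T_\tau(x)-f(x)^a|\le\sigma_n^a\Big(\max_{j\ \mathrm{low}}|\tau_j-\theta_j^a|+o(1)\Big),$$
*an empty maximum being zero. If $a=a_*$, the same holds with $cf(x)^{a-a_0}\psi_n$ added to the right-hand side.*

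***Proof.*** Since $d_n^{-a_0}\psi_n\to0$ and $\rho_n=o(d_n)$, Lemma 1(a) gives
$$|\tilde f(j)-f(j)|=o(\max\{f(j),d_n\}).\tag{12}$$
Thus $f(j)\le3d_n$ at a low endpoint, and $f(j)\ge3d_n/4$ at any other. In the latter case (9) gives $f\ge d_n/4$ within $d_n$ of $j$. So Lemma 1(c) applies at all points where $T_\tau$ was defined as $\tilde f^a$. This settles those points if $a=a_*$. If $a<a_*$, apply it with $a'=\max(a,a_0)$, note that $\psi_n=o(\sigma_n^{a'})$, and use (6).

Now let $0$ be low and $x\le d_n$. Put $z=f(x)-f(0)$. By (8) and (11), $z\ge-o(\sigma_n)$. By Lemma 1(a), $\tilde f(x)-\tilde f(0)=z+o(\sigma_n)$. In view of (6), both increments can be replaced by $z_+$ at a cost $o(\sigma_n^a)$. Concavity then gives
$$|(\sigma_n\tau_0^{1/a}+z_+)^a-(\sigma_n\theta_0+z_+)^a|\le\sigma_n^a|\tau_0-\theta_0^a|.$$
The other endpoint is symmetric. $\square$

***Proof of Theorem 1: upper risk bound.*** The complement of $\Omega_n$ contributes $o(1)$ to each risk.

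*Case* (i). Put $T(x)=\hat f(x)^a$ where $\tilde f(x)\ge\eta$. At these points the error is $O(\psi_n)$ on $\Omega_n$. By Lemma 2 and linearization, with probability $1-o(1)$ it is at most
$$\{aC_0B_*^{a-a_0}+(\eta/2)^{a-1}\epsilon+o(1)\}\psi_n .$$
At the other points, use $\tilde f^a$ if $a>a_*$, and $T_\tau$ with $\tau_j=(V_j)_+^a$ if $a=a_*$. By Lemmas 1(b) and 5, the error there is at most $(c\eta^{a-a_0}+o(1))\psi_n$. For $a=a_*$ one must add $\sigma_n^a\max_{j\ \mathrm{low}}|V_j-\theta_j|^a$. This is negligible in all moments, by Lemma 4 and $\sigma_n^{a_*}=o(\psi_n)$. Since $a>a_0$, it remains to let $\epsilon\to0$ and then $\eta\to0$.

*Case* (ii). Here $\psi_n=\rho_n^{a_0}$. Call the numbers $(i\epsilon\psi_n)^{1/a_0}$, $i=0,1,\dots$, *levels*. By (6), the $a$th powers of neighbouring levels differ by at most $\epsilon^{a/a_0}\rho_n^a$. Take a grid of mesh $\epsilon\rho_n^{1/\beta}$. At a grid point $x$, start from the interval
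$$\mathcal I=\{y\ge0:\ |y^{a_0}-\tilde f(x)^{a_0}|\le c\psi_n\},$$
which contains $f(x)$ on $\Omega_n$ by Lemma 1(b). Compute $S$ for every pair of levels $s<t$ in $\mathcal I$ with
$$nH(s,t)\ge\frac{1+\epsilon}{\beta+1}\log n,\tag{13}$$
using a half window when necessary. Delete $[0,s]$ from $\mathcal I$ if $S\ge0$, and delete $[t,\infty)$ otherwise. Let $\mathcal I'$ be the interval that remains. Define $T(x)$ as the midpoint of $\{y^a:y\in\mathcal I'\}$, or as $\tilde f(x)^a$ if $\mathcal I'$ is empty. Keep $T$ constant on grid cells. The oscillation of $f^a$ on a cell is at most $(L\epsilon^\beta\rho_n)^a$. By (6), $\|T-f^a\|_\infty\le c\rho_n^a$ on $\Omega_n$.

On $\Omega_n$, the levels in $\mathcal I$ satisfy $|s^{a_0}-f(x)^{a_0}|\le2c\psi_n$. Hence the pairs tested at $x$ belong to a nonrandom set of size $O(1)$, and they have $h(s,t)=O(\psi_n^{1/\beta})$. There are $O(n^{1/(\beta+1)})$ grid points, of which $O(n^{1/(\beta+1)-1/(2\beta+1)})$ may need a half window. By Lemma 3, the probability that $\Omega_n$ occurs and $f(x)$ is deleted at some grid point is
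$$O\big(n^{-\epsilon/(\beta+1)}+n^{1/(2\beta+2)-1/(2\beta+1)}\big)=o(1).$$

It remains to bound the length of $\mathcal I'$. Let $y<y'$ belong to it. Let $s$ be the least level not below $y$, and $t$ the greatest level not above $y'$. If $s<t$, then (13) fails, for otherwise $y$ or $y'$ would have been deleted. Since $nH(s,t)=H(s/\rho_n,t/\rho_n)\log n$, homogeneity gives $t^a-s^a\le2(1+\epsilon)D\rho_n^a$. This is also true if $s\ge t$. Thus, with probability $1-o(1)$,
$$\rho_n^{-a}\|T-f^a\|_\infty\le(1+\epsilon)D+\epsilon^{a/a_0}+(L\epsilon^\beta)^a .$$
Let $\epsilon\to0$.

*Case* (iii). At a low endpoint, let $\hat v_j$ be the least multiple of $\epsilon$ not below $|\tilde f'(j)|+U\epsilon$, and put
$$Y_j=V_j+(\hat v_j-|\tilde f'(j)|)^{1/2}\xi_j,$$
with new independent standard normal $\xi_j$. At any other endpoint put $\hat v_j=Y_j=0$. The vector $\hat v$ has finitely many possible values $v$. For each, Lemma A.3 provides a rule $\tau^v$ in (4) with maximal risk at most $R(v)+\epsilon$ and with $|\tau^v_j-(Y_j)_+^a|\le N$. Use $T_\tau$ with $\tau=\tau^{\hat v}(Y)$.

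On $\Omega_n$, the normalized error is at most $N+1+\max_{j\ \mathrm{low}}|Y_j-\theta_j|^a$, so the loss there is uniformly integrable by Lemma 4. We may therefore neglect events of probability $o(1)$, as well as the $o(1)$ term in Lemma 5.

Let $\mathcal J$ and $\bar v$ be defined like the set of low endpoints and $\hat v$, with $f$ in place of $\tilde f$. They depend on $U$ but not on the sample. Since $U$ is uniform, (12) and Lemma 1(a) show that they coincide with their empirical versions with probability $1-o(1)$. The added noise has variance at least $\epsilon$, so replacing $\tilde f'$ by $f'$ in it costs $o(1)$ in total variation. Convolution with this noise turns the weak approximation of Lemma 4 into one in total variation, by Scheffé's lemma.

Thus, up to $o(1)$ in total variation, $Y$ follows (4) conditionally on $U$, with variances $\bar v$ and means $\theta_j1\{j\in\mathcal J\}$. By Lemma 5, the risk is at most $\mathrm ER(\bar v)+\epsilon+o(1)$. Finally,
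$$\bar v_j\le|f'(j)|\,1\{f(j)\le2d_n\}+3\epsilon .$$
The class $\Sigma$ is compact in $C^1$, and $R$ is monotone and continuous. Hence
$$\limsup_n r_n(a,\sigma_n^a)\le\sup_{f\in\Sigma}R\big(v(f)+(3\epsilon,3\epsilon)\big)+\epsilon,$$
and the right-hand side tends to $R_*$ as $\epsilon\to0$. $\square$

## 3. Lower asymptotic bound

We begin with the two-point case of Lemma 4 of Korostelev and Nussbaum (1999).

**Lemma 6.** *Let $\omega$ be uniform on $\{-1,1\}^M$. Given $\omega$, observe independent components with laws $P_{\omega_1},\dots,P_{\omega_M}$, and an independent component whose law does not depend on $\omega$. Put $\pi=\frac12\int\min(\mathrm dP_1,\mathrm dP_{-1})$. Then no randomized rule recovers $\omega$ with probability greater than $e^{-M\pi}$.*

***Proof.*** The probability of recovery is at most $2^{-M}\int\max_\omega\prod_j\mathrm dP_{\omega_j}=(1-\pi)^M$. $\square$

Let $\beta\le1$ and $L>\beta+1$. Choose $\eta>0$ so small that $L'=(\beta+1)(1-\eta)^{-\beta-1}<L$. Then $g_*(x)=L'(x-\eta)_+^\beta$ is a density. Fix $0\le s<t$, and put
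$$h_n=h(\rho_ns,\rho_nt),\qquad\varphi_n(y)=L(h_n^\beta-|y|^\beta)_+,\qquad x_j=j(2+2^{1/\beta})h_n .$$
Let $M$ be the largest integer with $x_M+h_n\le\eta/2$, so that $M=n^{1/(\beta+1)+o(1)}$. For $\omega\in\{-1,1\}^M$, define
$$g_\omega(x)=g_*(x)+\rho_n\frac{s+t}2+\sum_{j=1}^M\omega_j\varphi_n(x-x_j),\qquad z_\omega=\int_0^1g_\omega,\qquad f_\omega=\frac{g_\omega}{z_\omega}.$$

**Lemma 7.** *For large $n$ and all $\omega$, we have $1\le z_\omega\le1+t\rho_n$ and $f_\omega\in\Sigma$. If $u<(t^a-s^a)/2$ is fixed, any $T$ with $\|T-f_\omega^a\|_\infty\le u\rho_n^a$ determines $\omega$.*

***Proof.*** The bounds on $z_\omega$ follow from $g_*\le g_\omega\le g_*+t\rho_n$. Each bump has seminorm at most $L$. Points in different supports are at least $2^{1/\beta}h_n$ apart, and the sum of the bumps differs between them by at most $2Lh_n^\beta$. So the sum also has seminorm at most $L$.

This proves the Hölder inequality for $g_\omega$ if both points lie in $[0,\eta]$. It is clear if both lie in $[\eta/2,1]$. Otherwise $|x-y|\ge\eta/2$, and the increment is at most $L'|x-y|^\beta+Lh_n^\beta\le L|x-y|^\beta$. Division by $z_\omega\ge1$ preserves the inequality.

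Finally, $\rho_n^{-a}f_\omega(x_j)^a$ equals $t^a+o(1)$ or $s^a+o(1)$, according to the sign of $\omega_j$. $\square$

Now let $\beta>1$. Fix $f\in\Sigma$ such that $\mathcal J=\{j:v_j(f)>0\}$ is not empty. By Lemma A.4 there is a concave $f_0\in\Sigma$ vanishing on $\mathcal J$. Put $g=(1-\epsilon)f+\epsilon f_0$. Let $v'_j=|g'(j)|>0$ for $j\in\mathcal J$, and $v'_j=0$ otherwise. For $\theta\in[0,\infty)^{\mathcal J}$, define
$$\chi_j(x)=(1-|x-j|/l_n)_+^{m+2},\qquad\chi_\theta=\sigma_n\sum_{j\in\mathcal J}\theta_j\chi_j,\qquad g_\theta=\frac{g+\chi_\theta}{1+\int\chi_\theta}.$$

**Lemma 8.** *For fixed $\theta$ and large $n$, $g_\theta\in\Sigma$. Under $P_g$,*
$$\sum_i\log\frac{g_\theta}{g}(X_i)=\sum_{j\in\mathcal J}\Big(\theta_jZ_{nj}-\frac{\theta_j^2}{2v'_j}\Big)+o_P(1),\tag{14}$$
*where the $Z_{nj}$ do not depend on $\theta$ and converge jointly in law to independent $N(0,1/v'_j)$ variables.*

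***Proof.*** We have $[\chi_\theta]=O(\sigma_nl_n^{-\beta})=o(1)$. For membership it suffices to show that $[f_0+\chi_\theta/\epsilon]\le L$. If $\beta>2$, this holds because $[f_0]=0$. If $\beta\le2$, it holds because $f_0$ is concave and $\chi_\theta$ is convex, so that the increments of their derivatives have opposite signs.

Put $y_n=n^{-1/2}(\log n)^{-1/4}$. The probability of an observation within $y_n$ of $\mathcal J$ is $O(ny_n^2)=o(1)$. Let $\zeta_j=\sigma_n\chi_j/g$ on $\{y_n\le|x-j|\le l_n\}$, and $\zeta_j=0$ elsewhere. On that set $g(x)=(1+o(1))v'_j|x-j|$. Therefore $\|\zeta_j\|_\infty=O(\sigma_n/y_n)=o(1)$, and
$$n\mathrm E_g\zeta_j^2=(1+o(1))\frac{n\sigma_n^2}{v'_j}\log\frac{l_n}{y_n}\to\frac1{v'_j}.$$
Moreover,
$$n\mathrm E_g\zeta_j-n\sigma_n\int\chi_j=O(n\sigma_ny_n)=o(1),\qquad n\Big(\sigma_n\int\chi_j\Big)^2=o(1).$$
The $\zeta_j$ have disjoint supports. Expanding the logarithm to second order gives (14), with $Z_{nj}=\sum_i(\zeta_j(X_i)-\mathrm E_g\zeta_j)$. The central limit theorem gives the limit law. $\square$

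***Proof of Theorem 1: lower risk bound.***

*Case* (i). For $0\le T\le B_*^a$ we have $|T-f^a|\ge aB_*^{a-1}|T^{1/a}-f|$. The bound follows from (1), applied to the loss $u\mapsto w(aB_*^{a-1}u)$.

*Case* (ii). Let $u<D$. By homogeneity, choose $s<t$ with $(t^a-s^a)/2>u$ and $H(s,t)<1/(\beta+1)$. Suppose that an estimator satisfies $P_f(\|T-f^a\|_\infty\le u\rho_n^a)\ge\alpha_n$ for all $f\in\Sigma$.

Observe a Poisson process with intensity $n'g_\omega$, where $n'=n+n^{2/3}$. It has at least $n$ points with probability $1-o(1)$. In that case $n$ of them, drawn at random without replacement, form a sample from $f_\omega$. By Lemma 7, $\omega$ can be recovered with probability at least $\alpha_n-o(1)$.

The restrictions of the process to the intervals $[x_j-h_n,x_j+h_n]$ and to their complement are independent, as Lemma 6 requires. After rescaling by $\rho_n^{1/\beta}$, the two possible intensities on each interval are $\nu p$ and $\nu q$. Here $p,q$ are given by (2) for the fixed pair $(s,t)$, and $\nu=n'\delta_n\sim\log n$.

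We use the theorem of Chernoff (1952): for equivalent laws $P$ and $Q$, as $i\to\infty$,
$$i^{-1}\log\int\min(\mathrm dP^{\otimes i},\mathrm dQ^{\otimes i})\to\min_{0\le\lambda\le1}\log\int\mathrm dP^\lambda\,\mathrm dQ^{1-\lambda}.$$
For Poisson processes with intensities $p$ and $q$, the last integral is $e^{-H_\lambda(s,t)}$. Our process can be obtained from $\lceil\nu\rceil$ independent copies by superposition and thinning. Hence $\pi\ge n^{-H(s,t)-o(1)}$ and $M\pi\to\infty$. Lemma 6 gives $\alpha_n\to0$. Thus $\liminf r_n(a,\rho_n^a)\ge w(u)$, and we let $u\uparrow D$.

*Case* (iii). Take estimators $T_n$ whose maximal risks tend, along a subsequence, to $r=\liminf r_n(a,\sigma_n^a)$. Put $\tau_n=(\sigma_n^{-a}T_n(j))_{j\in\mathcal J}$, viewed in the compact space $[0,\infty]^{\mathcal J}$. Along a further subsequence, $(Z_n,\tau_n)$ converges in law under $P_g$ to some $(Z,\tau)$.

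By (14) and Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), it also converges under each $P_{g_\theta}$. The limit is the law of $(Z,\tau)$ weighted by $\exp\sum_j\{\theta_jZ_j-\theta_j^2/(2v'_j)\}$. Under this law, the variables $Y_j=v'_jZ_j$ are independent $N(\theta_j,v'_j)$, and the conditional law of $\tau$ given $Y$ does not depend on $\theta$. So $\tau$ is a randomized rule in (4), the coordinates outside $\mathcal J$ being observed exactly.

Since $\sigma_n^{-a}g_\theta(j)^a\to\theta_j^a$, Fatou's lemma bounds the risk of $\tau$ by $r$ at every $\theta$, with $w(\infty)=\sup w$. Replacing infinite decisions by zero does not increase the loss. Hence $r\ge R(v')$. As $\epsilon\to0$, Lemma A.3 gives $r\ge R(v(f))$. This is trivial if $v(f)=0$, so $r\ge R_*$.

Finiteness and positivity of $D$ and $R_*$ follow from Lemmas A.2 and A.3, since for $\beta>1$ the density $2x$ belongs to $\Sigma$. $\square$

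***Proof of Theorem 2.*** The inequalities $D<D'<\infty$ are in Lemma A.2. Given $u<D'$, choose $s<t$ with $(t^a-s^a)/2>u$ and $H_{1/2}(s,t)<1/(\beta+1)$. Observe (5) with $g_\omega$ in place of $f$. Lemma 6 applies with
$$\pi=1-\Phi\big(\{2H_{1/2}(s,t)\log n\}^{1/2}\big)=n^{-H_{1/2}(s,t)+o(1)},$$
where $\Phi$ is the standard normal distribution function. Thus $M\pi$ exceeds a positive power of $n$.

If $z_\omega$ were known, dividing the observation by $z_\omega^{1/2}\ge1$ and adding independent noise would produce the law $Q_{f_\omega}$. There are only $M+1$ possible values of $z_\omega$, so guess one at random. An estimator that is within $u\rho_n^a$ with probability at least $\alpha_n$ throughout $\Sigma$ then recovers $\omega$ with probability at least $\alpha_n/(M+1)$. Hence $\alpha_n\le(M+1)e^{-M\pi}\to0$. $\square$

## Appendix: Analytic facts

**Lemma A.1.** *Let $[g]\le2L$, and let $I\subset[0,1]$ be an interval of length $h$. For $x\in I$ and $0\le i\le m$,*
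$$h^i|g^{(i)}(x)|\le c\Big(h^\beta+h^{-1}\sup_{J\subset I}\Big|\int_Jg\Big|\Big),$$
*where $J$ runs over intervals. In particular, $\Sigma$ is compact in $C^m[0,1]$.*

***Proof.*** On $I$, the function $g$ differs from its Taylor polynomial of degree $m$ at $x$ by at most $2Lh^\beta$. On polynomials of degree at most $m$ over $[0,1]$, the expression $\sup_J|\int_JP|$ is a norm, and so it dominates all derivatives up to a constant. Rescaling gives the inequality. Compactness follows from the case $h=1$ and the Arzelà–Ascoli theorem. $\square$

**Lemma A.2.** *If $\beta\le1$ and $a\le a_0$, then $0<D<D'<\infty$. If $a=a_0$, then*
$$D>\Big(\frac{2\beta+1}{\beta+1}\Big)^{\beta/(2\beta+1)}a_0C_0 .\tag{15}$$

***Proof.*** Put $\alpha=a\beta/(\beta+1)$. By homogeneity,
$$D=\tfrac12(\beta+1)^{-\alpha}\sup_{0<z\le1}F(z),\qquad F(z)=\frac{(1+z)^a-(1-z)^a}{H(1-z,1+z)^\alpha},$$
and $F$ is positive and continuous. Let $\varphi(u)=1-u^\beta$ and $\mu=2\lambda-1$. Then
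$$H_\lambda(1-z,1+z)=2(z/L)^{1/\beta}\int_0^1k_\lambda(z\varphi),\qquad k_\lambda(y)=1+\mu y-(1+y)^\lambda(1-y)^{1-\lambda}.$$
Since $k_\lambda''(y)=(1-\mu^2)(1+y)^{\lambda-2}(1-y)^{-1-\lambda}$, we have, uniformly in $\lambda$ as $y\to0$,
$$k_\lambda(y)=\tfrac12(1-\mu^2)y^2\Big\{1+\frac\mu3y+\frac{3+\mu^2}{12}y^2+O(y^3)\Big\}.$$

Let $m_i=\int_0^1\varphi^i=\prod_{l=1}^i l\beta/(l\beta+1)$. Then $m_3/m_2\le3/4$ and $m_4/m_2\le3/5$. Maximization over $\mu$ gives
$$H(1-z,1+z)=L^{-1/\beta}m_2z^{2+1/\beta}\{1+\Gamma z^2+O(z^3)\},$$
$$\Gamma=\frac{m_3^2}{36m_2^2}+\frac{m_4}{4m_2}\le\frac1{64}+\frac3{20}<\frac16 .$$
If $a<a_0$, it follows that $F(0+)=0$. If $a=a_0$, then $\alpha=1-a$ and
$$F(z)=2a\Big(\frac{L^{1/\beta}}{m_2}\Big)^\alpha\Big\{1+\alpha\Big(\frac{2-a}6-\Gamma\Big)z^2+O(z^3)\Big\},$$
which exceeds $F(0+)$ for small $z$. In both cases the supremum of $F$ is finite and attained. For $\beta\le1$ the extremal function defining $A_\beta$ is $(A_\beta-|x|^\beta)_+$, so $A_\beta=(2m_2)^{-\beta/(2\beta+1)}$. Thus $\sup F>F(0+)$ is exactly (15).

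The expansion with $\mu=0$ shows that $D'<\infty$. Finally,
$$\partial_\lambda H_\lambda\big|_{\lambda=1/2}=\int\{p-q-(pq)^{1/2}\log(p/q)\}>0,$$
because the logarithmic mean exceeds the geometric mean. So $H>H_{1/2}$ at the maximizer of $F$, and $D'>D$. $\square$

**Lemma A.3.** *The function $R$ is finite, continuous and nondecreasing in each coordinate. It is positive if $v\ne0$ and $w\not\equiv0$. Given $\epsilon>0$ and a bounded set of $v$, there is $N$ such that each $v$ in the set has a rule with maximal risk at most $R(v)+\epsilon$ and with $|\tau_j-(Y_j)_+^a|\le N$.*

***Proof.*** Put $\zeta=\max_j|Y_j-\theta_j|^a$. The rule $(Y_j)_+^a$ has risk at most $\mathrm Ew(\zeta)<\infty$. Monotonicity follows by adding noise. For positivity, take $u$ with $w(u)>0$ and a coordinate with $v_j>0$. Two values of $\theta_j$ whose $a$th powers differ by more than $2u$ give equivalent laws, and so cannot be distinguished with arbitrarily small error.

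Project any rule on the intervals $(Y_j)_+^a\pm N$. The error does not increase if $\zeta\le N$, and it is at most $2\zeta$ otherwise. The risk therefore grows by at most $\mathrm Ew(2\zeta)1\{\zeta>N\}$. This proves the last assertion. The loss of the projected rule is at most $w(N+\zeta)$.

Let $v^i\to v$, and obtain $u^i$ from $v^i$ by setting to zero the coordinates where $v_j=0$. The laws of $Y-\theta$ for $u^i$ converge in total variation to the law for $v$. The bound $w(N+\zeta)$ then gives $R(u^i)\to R(v)$. In the problem with variances $v^i$, estimate the coordinates where $v_j=0$ by $(Y_j)_+^a$. Estimate the others by a rule for $u^i$, with zeros entered for the former observations. This gives $R(u^i)\le R(v^i)\le R(u^i)+o(1)$. $\square$

**Lemma A.4.** *Let $\beta>1$, and let $f\in\Sigma$ vanish on a nonempty set $\mathcal J\subset\{0,1\}$. Then some concave $f_0\in\Sigma$ vanishes on $\mathcal J$. If $\beta>2$, it can be chosen with $[f_0]=0$.*

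***Proof.*** For a single endpoint, take $2x$ or $2(1-x)$. For both endpoints and $\beta>2$, take $6x(1-x)$. For both endpoints and $\beta\le2$, integration by parts gives
$$1=\int_0^{1/2}(\tfrac12-x)\{f'(x)-f'(1-x)\}\,\mathrm dx\le\frac{L}{4(\beta+1)}.$$
The concave density $f_0(x)=(1+1/\beta)(1-|1-2x|^\beta)$ has $[f_0]=4(\beta+1)\le L$. $\square$
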